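# Learning Coefficients of the 3PL Model on Incomplete Designs: Universality and Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional joint-parameter logistic item response models when each item is given to a prescribed set of respondents and the number of replications tends to infinity. For the two-parameter (2PL) model in the discrimination–difficulty parameterization, we give the learning coefficient and multiplicity for every design and every realizable distribution. A guessing parameter changes the problem completely. First, the three-parameter (3PL) model is universal: every singularity defined by integer polynomials governs the global learning coefficient of some test, up to an added half-integer and with the same multiplicity. Second, an algorithm computing the 3PL learning coefficient from a design and a rational true parameter exists if and only if the theory of the real exponential field is decidable. The same holds for approximation within an additive error of one. The problem is therefore equivalent to a question of Tarski that remains open. Third, computing the coefficients that sBIC needs for deciding which items discriminate is NP-hard. Our constructions use incomplete designs in which some true discriminations are zero, and the model places no sign restriction on discriminations.

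**Keywords:** item response theory; three-parameter logistic model; singular learning theory; learning coefficient; universality; real exponential field; sBIC.

## 1 Introduction

This paper determines how hard it is to find the learning coefficient of the 3PL model when the test design is arbitrary.

In singular learning theory, the penalty in the negative log marginal likelihood is $\lambda\log n-(m-1)\log\log n$, where $\lambda$ is the learning coefficient and $m$ its multiplicity (Watanabe, 2009). The criterion sBIC takes these numbers as input (Drton and Plummer, 2017). Formulas are available for reduced-rank regression (Aoyagi and Watanabe, 2005) and for factor analysis at generic covariance matrices (Drton et al., 2025). There are also numerical estimators (Imai, 2019) and an exact method for models with two parameters (Sergeant-Perthuis et al., 2026).

In item response theory, Suzuki, Ikejiri and Kurumadani (2026) found $(\lambda,m)$ for the joint-parameter 2PL model when every respondent answers every item. They closed by asking for the singularities and learning coefficients of the 3PL model. Suzuki (2026) then bounded $\lambda$ for the multidimensional 2PL model with abilities integrated out. Many tests give different items to different respondents, and we study the 3PL question in that generality.

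A *design* is a set $D\subseteq\{1,\dots,N\}\times\{1,\dots,M\}$ of respondent–item pairs. We assume that $D_j:=\{i:(i,j)\in D\}$ is nonempty for every item $j$. For $(i,j)\in D$, the probability of a correct response is

$$
p_{ij}=c_j+\frac{1-c_j}{1+\exp\{-a_j(\theta_i-b_j)\}},\qquad a_j,b_j,\theta_i\in\mathbb R,\quad 0<c_j<1. \tag{1}
$$

The 2PL model has $c_j=0$. Responses are independent, and all parameters are unknown. The design is fixed and is replicated $n\to\infty$ times.

A *test* is a design together with a true parameter $(a^*,b^*,c^*,\theta^*)$. Let $p^*_{ij}$ be the true probabilities, $K$ the Kullback–Leibler divergence, and $\Theta^*=\{K=0\}$. Following Suzuki et al. (2026), we take $\lambda$ to be the least local learning coefficient on $\Theta^*$. Their normalization $\theta_1=0$ only removes a free translation, so we omit it.

We call a 3PL test *elementary* if each item is given to at most four respondents and

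$$
a_j^*\in\{0,1\},\qquad b_j^*=2,\qquad c_j^*=\tfrac12,\qquad \theta_i^*\in\{-3,-2,\dots,3\}.
$$

An elementary test is a purely combinatorial object, so no difficulty can be hidden in its numerical values.

Our main contribution is to separate the two models. For the 2PL model, $2\lambda$ is always an integer obtained by linear algebra (Theorem 1). For the 3PL model, elementary tests already produce every singularity defined by integer polynomials (Theorem 2). Their learning coefficients can be computed, even to within one, if and only if the first-order theory of $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ is decidable (Theorem 3). Tarski (1951) asked whether this theory is decidable. Macintyre and Wilkie (1996) showed that it is if Schanuel's conjecture holds, and no unconditional proof is known.

Encoding arithmetic in configurations goes back to von Staudt and underlies the universality theorems of Mnëv (1988) and Vakil (2006). Tarski's problem has also been related to the verification and training of neural networks (Isac et al., 2023; Hankala et al., 2024). In a network, the output of an activation function is available as a new input. A response probability in (1) cannot be reused in this way. We instead obtain arithmetic from the cancellation of logarithmic poles between items. We then obtain the exponential function from tangencies, which the learning coefficient detects.

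Section 2 describes the relations that 3PL items impose on abilities. Section 3 recalls learning coefficients and treats the 2PL model. Section 4 proves the results for the 3PL model, and Section 5 concludes. Two proofs are given in the appendices.

## 2 Singular Structure of the Joint-Parameter 3PL Model

A *system* is an analytic map $F$ from an open subset of a Euclidean space to a Euclidean space. Its zeros are its *solutions*. We write $A\asymp B$ if each of $A,B$ is locally bounded by a constant multiple of the other, and $A\lesssim B$ for one such bound. Near each point of $\Theta^*$,

$$
K\asymp\sum_{(i,j)\in D}(p_{ij}-p_{ij}^*)^2 .
$$

We first examine the equations $p_{ij}=p^*_{ij}$ for one item, and then combine items.

### 2.1 The Equations of a Single Item

For either choice of sign, let $C_\pm(x_0,x_1,x_2,x_3)$ denote the four equations

$$
x_l=s+t\log(e^{\pm l}+\gamma),\qquad l=0,1,2,3, \tag{2}
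$$

with additional unknowns $s\in\mathbb R$, $t\ne0$ and $-\min_l e^{\pm l}<\gamma<e^2/2$.

**Lemma 1.**

1. Suppose that an item with true parameter $(1,2,\frac12)$ is given to four respondents with true abilities $\pm l$, $l=0,\dots,3$. Denote their ability parameters by $x_l$. After an analytic change of the item parameters, the equations of this item are $C_\pm(x_0,\dots,x_3)$, up to nonvanishing factors.
2. Suppose that an item with $a^*=0$ is given to two respondents with ability parameters $x,x'$. Near every solution, its equations have norm $\asymp|y|+|a|\,|x-x'|$, where $y$ is a local coordinate replacing $c$. There is a solution with $a=0$ for all $x,x'$, and a solution with $a\neq0$ if $x=x'$.

*Proof.* In the first case the four true probabilities differ, so $a\ne0$ at every solution. By (1),

$$
\frac1{1-p}=\alpha+\beta e^{ax},\qquad \alpha=\frac1{1-c}>1,\quad \beta=\alpha e^{-ab}>0 .
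$$

The true values of $1/(1-p)$ are $2+2e^{-2}e^{\pm l}$. Set

$$
\gamma=(2-\alpha)e^2/2,\qquad t=1/a,\qquad s=a^{-1}\log(2e^{-2}/\beta).
$$

The equations become $\beta e^{ax_l}=2e^{-2}(e^{\pm l}+\gamma)$, and taking logarithms gives (2).

In the second case both true probabilities equal $p^*=(1+c^*)/2$. Put $y=p(x)-p^*$. Then $\partial y/\partial c>0$, and $|p(x)-p(x')|\asymp|a|\,|x-x'|$ by the mean value theorem. The two solutions are $(a,b,c)=(0,0,c^*)$ and $(1,x,c^*)$. ∎

### 2.2 Relations among the Abilities

A *pattern system* is a finite list of constraints $C_\pm$. Each argument is a variable or one of the constants $0,1$, and each constraint has its own unknowns $(s,t,\gamma)$.

We say that a system $G(x,\xi)$ *implements* a system $f(x)$ *with shift* $\kappa$ if the following conditions hold.

1. The projection $(x,\xi)\mapsto x$ maps the solutions of $G$ onto the solutions of $f$.
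2. Near every solution of $G$, we have $|G|\asymp|f(x)|+|y(x,\xi)|$ for an analytic map $y$ into $\mathbb R^\kappa$ such that $\partial y/\partial\xi$ has rank $\kappa$.

Implementation is transitive. It is preserved when constants or repeated variables are substituted for $x$, and when systems with disjoint additional unknowns are joined. Shifts add under composition and joining.

We use the following criterion. Suppose that $G$ and $f$ are submersions along their solutions, and that the projection $\{G=0\}\to\{f=0\}$ is a surjective submersion. Then $G$ implements $f$, and the shift is the difference between their numbers of equations. To see this, complete $f$ to a set $(f,y)$ of independent local equations for $\{G=0\}$. The conormal vectors with no $\xi$-component are spanned by $df$, so $\partial y/\partial\xi$ has full rank.

Define

$$
\psi(x):=\log(2e^x-1),\qquad\text{so that}\qquad \psi(0)=0,\quad \psi'(x)=\frac{2e^x}{2e^x-1},\quad \psi''<0 .
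$$

**Proposition 1.** There are a bounded open interval $I\ni0$ and an open interval $W\ni2$ such that pattern systems implement each of the following.

- (R1) Any affine equation with rational coefficients.
- (R2) The equation $y=\psi(x)$, for $x\in I$.
- (R3) The equation $(z-wx)^2=0$, for $w\in W$ and $x\notin\{0,-1\}$.

The pattern systems and their shifts can be computed. Moreover, the pair of constraints $C_+(x,x',u,u')$, $C_-(x,x',u,u')$, with $u,u'$ additional unknowns, implements the empty system on $\{x\ne x'\}$ with shift $8$.

See Appendix A for the proof. The square in (R3) does not change the solution set, but it changes learning coefficients. We account for it in Section 4.3.

## 3 General Theory of Learning Coefficients and the 2PL Model

This section states the properties of learning coefficients that we need. We then solve the 2PL model as a basic example.

### 3.1 Local Learning Coefficient and Multiplicity

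Let $x$ be a solution of a system $F$ in $d$ variables. By resolution of singularities, there are a rational number $\rho(x)\in[0,d]$ and an integer $m(x)\in[1,d]$ such that

$$
\operatorname{vol}\{x'\in U:|F(x')|\le\varepsilon\}\asymp\varepsilon^{\rho(x)}\{\log(1/\varepsilon)\}^{m(x)-1}\qquad(\varepsilon\to0) \tag{3}
$$

for every sufficiently small neighborhood $U$ of $x$ (Watanabe, 2009; Lin, 2017).

Let $\rho(F)$ be the least value of $\rho(x)$, and let $m(F)$ be the largest $m(x)$ among the points attaining it. Put $\rho(F)=\infty$ if there is no solution. For a test, the system $(p_{ij}-p^*_{ij})$ gives $\lambda(P)=\rho(P)/2$ and $\lambda=\rho/2$, with the same multiplicities. These global values apply to any smooth, compactly supported prior that is positive at a point attaining both.

If $G$ implements $f$ with shift $\kappa$, then (3) gives

$$
\rho(G)=\rho(f)+\kappa,\qquad m(G)=m(f). \tag{4}
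$$

All systems in this paper are definable in $\mathbb R_{\exp}$. The next lemma shows in particular that their least values are attained.

**Lemma 2.** If $F$ is definable in $\mathbb R_{\exp}$, then so is $x\mapsto\rho(x)$, by a formula that can be computed from a formula for $F$. This function takes finitely many values.

See Appendix B for the proof.

### 3.2 The 2PL Model on an Arbitrary Design

Consider the 2PL model, and let $\ell_j=(a_j^*(\theta_i^*-b_j^*))_{i\in D_j}$ be the vector of true log odds of item $j$. Let $A$ be the number of items for which $\ell_j$ is not constant. For a set $J$ of items, define the linear space

$$
V(J):=\{\theta\in\mathbb R^N:\ \theta|_{D_j}\in\operatorname{span}(\mathbf 1,\ell_j)\ \text{ for all } j\in J\}.
$$

We say that $J$ *ties* item $j$ if every vector in $V(J)$ is constant on $D_j$.

**Theorem 1.** For any 2PL test and any $P=(a,b,\theta)\in\Theta^*$, put $J=\{j:a_j\ne0\}$. Then

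$$
\lambda(P)=\frac{M+N+A-\dim V(J)}2,
$$

$$
m(P)=1+\#\{j\notin J:\ J\text{ ties }j,\ \ \theta_i=b_j\text{ for all }i\in D_j\}.
$$

With $J_0=\{j:\ell_j\neq0\}$, the global values are

$$
\lambda=\frac{M+N+A-\dim V(J_0)}2,\qquad m=1+\#\{j\notin J_0:\ J_0\text{ ties }j\}.
$$

For a rational true parameter, they can be computed in polynomial time.

*Proof.* For $j\in J$, use $t_j=1/a_j$ as a coordinate. Up to nonvanishing factors, the equations of these items are the linear forms $\theta_i-b_j-t_j\ell_{ij}$. Every item with nonconstant $\ell_j$ lies in $J$, so these forms have rank

$$
r=N-\dim V(J)+\sum_{j\in J}\dim\operatorname{span}(\mathbf 1,\ell_j)=N-\dim V(J)+\#J+A .
$$

They contribute the factor $\varepsilon^r$ to (3). Modulo these forms, we may replace $\theta$ in the other equations by its projection on $V(J)$.

For $j\notin J$ we have $\ell_j=0$. Fix $i\in D_j$, and let $\Delta_j(\theta)$ be the difference between the largest and smallest entries of $\theta|_{D_j}$. The equations of item $j$ have norm

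$$
\asymp|a_j|\,\{|b_j-\theta_i|+\Delta_j(\theta)\}.
$$

Let $v_j(\theta)$ be the local area of the set of $(a_j,b_j)$ on which this expression is at most $\varepsilon$. There are three cases.

- If the second factor is positive at $P$, then $v_j\asymp\varepsilon$.
- If it vanishes at $P$ and $J$ ties $j$, then $\Delta_j\equiv0$ on $V(J)$, and $v_j\asymp\varepsilon\log(1/\varepsilon)$.
- Otherwise $\Delta_j$ is a nonzero seminorm on $V(J)$, and $\varepsilon\lesssim v_j\lesssim\varepsilon(1+|\log\Delta_j|)$.

Products of such logarithms are locally integrable on $V(J)$. Integrating $\prod_{j\notin J}v_j$ gives the local formulas.

At every $P\in\Theta^*$ we have $J\supseteq J_0$, so $V(J)\subseteq V(J_0)$. The minimizing points therefore have $V(J)=V(J_0)$, and their multiplicities are at most the stated value. To attain both values, start from the true parameter and set $a_j=0$ for $j\notin J_0$. For each such item tied by $J_0$, set $b_j$ equal to the common ability on $D_j$. The final assertion follows by Gaussian elimination. ∎

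**Remark 1.** For the complete design, $V(J)$ is $\mathbb R^N$, $\operatorname{span}(\mathbf 1)$ or $\operatorname{span}(\mathbf 1,\theta)$. Theorem 1 then reduces to the local and global formulas of Suzuki et al. (2026).

## 4 Universality and Computability for the 3PL Model

We first turn pattern systems into elementary tests. We then derive universality from (R1) and (R2), and the equivalence with Tarski's problem from all three relations.

### 4.1 From Pattern Systems to Tests

A pattern system may have no solution, whereas a test always has its true parameter. We therefore give each constraint its own respondents and connect them by many nondiscriminating items. These items allow two abilities to differ, but only at a large cost in the learning coefficient.

**Lemma 3.** From a pattern system $\Sigma$ one can compute integers $q,L_0$ and, for every $L>L_0$, an elementary test with the following properties.

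1. If $\Sigma$ has a solution, then
$$
2\lambda=\rho(\Sigma)+q(L+1)+8,\qquad m=m(\Sigma).
$$
Each solution of $\Sigma$ gives a point of $\Theta^*$ near which $K\asymp|\Sigma|^2+|y|^2$, where $y$ consists of $q(L+1)+8$ further coordinates.
2. If $\Sigma$ has no solution, then $2\lambda\ge(q+1)L$.

*Proof.* Replace the constants $0,1$ by new variables $o,o'$, and add the pair of constraints that implements $o\ne o'$. Equations (2) are invariant under invertible affine maps of the arguments, which are absorbed by $s$ and $t$. The substitution $x\mapsto(x-o)/(o'-o)$ therefore recovers $\Sigma$, with shift $8$.

Let $q$ be four times the number of constraints now present. Replace each of the $q$ arguments by a fresh variable. For the $k$th argument, add the equation $\delta_k=0$, where $\delta_k$ is the difference between the fresh variable and the original one. Call the resulting system $G=(F,\delta)$, and let $L_0$ be its number of unknowns. Then

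$$
\rho(G)=\rho(\Sigma)+q+8,\qquad m(G)=m(\Sigma).
$$

Construct the test as follows.

- Each original variable is a respondent with true ability $0$.
- The four fresh variables of a constraint $C_\pm$ are respondents with true abilities $\pm l$. They share one item with $a^*=1$.
- The two respondents appearing in $\delta_k$ share $L$ items with $a^*=0$.

By Lemma 1, near every point of $\Theta^*$,

$$
K\asymp|F|^2+|y'|^2+\sum_{k=1}^q|\mathbf a_k|^2\delta_k^2 . \tag{5}
$$

Here $y'$ consists of $qL$ coordinates, and $\mathbf a_k\in\mathbb R^L$ collects the discriminations of the items attached to $\delta_k$.

Over a solution of $G$ we may choose every $\mathbf a_k\ne0$. There $K\asymp|G|^2+|y'|^2$, which gives the stated local form. It remains to show that no other point has a larger volume in (3).

Integrating (5) over $y'$ and the $\mathbf a_k$, we find that the local volume of $\{K\le\varepsilon^2\}$ is

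$$
\lesssim\ \varepsilon^{qL}\int_{|F|\le C\varepsilon}\min\{1,\varepsilon/|\delta|\}^L. \tag{6}
$$

If $\delta\ne0$ at the point, then (6) is $O(\varepsilon^{(q+1)L})$. This proves assertion 2. Such points are also irrelevant to assertion 1, because then $\rho(G)\le L_0<L$.

If $\delta=0$ at the point, split (6) according to the dyadic size of $|\delta|/\varepsilon$. This bounds it by a constant multiple of

$$
\varepsilon^{qL}\sum_{r\ge0}2^{-rL}\operatorname{vol}\{|G|\le C'2^r\varepsilon\}\ \lesssim\ \varepsilon^{qL+\rho(G)}\{\log(1/\varepsilon)\}^{m(G)-1}\sum_{r\ge0}2^{-r(L-\rho(G))}.
$$

The last sum converges, which proves assertion 1. ∎

### 4.2 Universality

**Theorem 2.** Let $f_1,\dots,f_r\in\mathbb Z[z_1,\dots,z_d]$ vanish at the origin and not all be zero. Let $(\lambda_0,m_0)$ be the local learning coefficient and multiplicity of $\sum_kf_k^2$ there. Then there are an elementary test and an integer $\kappa\ge0$ such that the global values of the test are

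$$
\lambda=\lambda_0+\frac\kappa2,\qquad m=m_0 .
$$

Both are attained at a point near which, in suitable analytic coordinates,

$$
K\asymp f_1(z)^2+\dots+f_r(z)^2+y_1^2+\dots+y_\kappa^2 .
$$

*Proof.* We represent a polynomial $g(z)$ with $g(0)=0$ by a variable $x_g=\log(1+g)$.

By (R1) and (R2), we can implement $u-u'=\psi(x-u')$, that is,

$$
2e^{x}=e^{u}+e^{u'} .
$$

This equation determines $x$ from $(u,u')$, and $u$ from $(x,u')$. In each case the solution is unique and analytic on an open set containing the origin. The two equations

$$
2e^x=e^{x_g}+e^{x_h},\qquad 2e^x=e^{x_{g+h}}+1
$$

therefore produce $x_{g+h}$ from $(x_g,x_h)$, and also $x_g$ from $(x_{g+h},x_h)$. Thus we can add and subtract. The linear equation $x_{g+h+gh}=x_g+x_h$, followed by two subtractions, produces $x_{gh}$.

Starting from $x_{z_1},\dots,x_{z_d}$, we obtain every $x_{f_k}$ in finitely many steps. We then impose $x_{f_k}=0$, noting that $|x_{f_k}|\asymp|f_k|$. In the coordinates $z_i=e^{x_{z_i}}-1$, the resulting pattern system implements $f=(f_1,\dots,f_r)$ on an open neighborhood $\Omega$ of the origin. Adding an equation $u_i=\psi(x_{z_i})$ with a new unknown $u_i$ for each $i$ confines $\Omega$ to a bounded set that does not depend on $f$.

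Apply this construction to $B^{\deg f}f(z/B)$, where $B$ is a positive integer and $\deg f$ is the largest degree of the $f_k$. For large $B$, the set $\Omega/B$ lies in a neighborhood of the origin on which (3) holds for $f$. The global values on $\Omega$ are then attained at the origin. The result follows from (4) and Lemma 3. ∎

**Example 1.** For $f=(z_1^k,\dots,z_h^k,\ z_{h+1}\cdots z_{h+m})$, we have $\lambda_0=h/(2k)+1/2$ and $m_0=m$. Every rational number modulo $\frac12\mathbb Z$ therefore occurs as a 3PL learning coefficient, together with every multiplicity. By Theorem 1, the 2PL model gives only elements of $\frac12\mathbb Z$.

### 4.3 Computability

We use the following known result.

**Proposition 2 (Macintyre and Wilkie, 1996).** The theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with its true existential sentences. It is therefore decidable if the true existential sentences are recursively enumerable.

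**Theorem 3.** The following statements are equivalent.

1. There is an algorithm that returns the global learning coefficient of the 3PL model for every design and every rational true parameter.
2. There is an algorithm that returns, for every elementary test, a rational number $\hat\lambda$ with $|\hat\lambda-\lambda|\le1$.
3. The first-order theory of $\mathbb R_{\exp}$ is decidable.

*Proof.* Clearly statement 1 implies statement 2. Suppose that statement 3 holds. By Lemma 2, for each rational $r$ we can write a sentence of $\mathbb R_{\exp}$ asserting that $\lambda=r$. Since $\lambda$ is rational, testing these sentences in turn terminates. This proves statement 1.

Suppose now that statement 2 holds. By introducing new variables and taking sums of squares, every existential sentence can be put effectively in the form

$$
\exists X\in\mathbb R^d:\quad Q(X_1,\dots,X_d,e^{X_1},\dots,e^{X_d})=0, \tag{7}
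$$

where $Q$ is an integer polynomial. By Proposition 2, it suffices to give a procedure that halts exactly when (7) is true.

*The algebraic equations.* Fix positive integers $B,B'$. In variables $x_k\in I$, $w_k\in W$ and $E_k\in\mathbb R$, consider

$$
Q(Bx_1,\dots,Bx_d,E_1^B,\dots,E_d^B)=0,\qquad (2w_k-2)E_k=w_k\quad(k=1,\dots,d). \tag{8}
$$

With auxiliary variables, break (8) into affine equations and products $z=uv$. Express each product by (R1) and (R3) in the form

$$
\Bigl(2+\frac u{B'}\Bigr)\Bigl(1+\frac v{B'}\Bigr)=2+\frac{u+2v}{B'}+\frac z{B'^2}.
$$

Call the resulting system $F_0$, and let $\nu$ be its number of variables. We call a solution of $F_0$ *tangent* if $w_k=\psi'(x_k)$ for all $k$.

At a tangent solution, (8) gives $E_k=e^{x_k}$, so $X=Bx$ satisfies (7). Conversely, let $X$ satisfy (7). For large $B$, we have $X_k/B\in I$ and $\psi'(X_k/B)\in W$, because $\psi'(0)=2$. For large $B'$, all products then lie in the domain of (R3). Hence (7) is true if and only if $F_0$ has a tangent solution for some $(B,B')$.

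*Detecting tangency.* Put $R=4\nu+20$ and

$$
g_k(h):=\psi(x_k+h)-\psi(x_k)-w_kh .
$$

Let $F_1$ consist of $F_0$ and the equations

$$
g_k(h_{kl})^2=0\qquad(k=1,\dots,d,\ \ l=1,\dots,R),
$$

in new variables satisfying $x_k+h_{kl}\in I$ and $h_{kl}\notin\{-1,-2\}$. Each new equation is (R3) applied to

$$
w=w_k,\qquad x=1+h_{kl},\qquad z=w_k+\psi(x_k+h_{kl})-\psi(x_k).
$$

By Proposition 1, a computable pattern system implements $F_1$ with a known shift.

Suppose that $F_0$ has a tangent solution. Let its $\nu$ variables move by at most $c\varepsilon$, and let $|h_{kl}|\le c\varepsilon^{1/4}$. Then $|g_k(h_{kl})|\lesssim\varepsilon|h_{kl}|+h_{kl}^2$, so $|F_1|\le\varepsilon$ for small $c$. Therefore

$$
\rho(F_1)\le\nu+\frac{dR}4 . \tag{9}
$$

Suppose instead that $F_0$ has no tangent solution, and consider any solution of $F_1$. Near it, $g_k''$ is bounded away from zero. Thus the set $\{h:|g_k(h)|\le\varepsilon^{1/2}\}$ has local length $O(\varepsilon^{1/4})$, uniformly in the other variables.

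For some $k$ we also have $w_k\ne\psi'(x_k)$. For this $k$, every zero of $g_k$ is simple. Indeed, a multiple zero of a strictly concave function is its only zero, whereas $g_k(0)=0$ and $g_k'(0)\neq0$. The $R$ variables $h_{kl}$ with this index are therefore confined to sets of length $O(\varepsilon^{1/2})$. By Fubini's theorem,

$$
\rho(F_1)\ge\frac{(d-1)R}4+\frac R2=\nu+\frac{dR}4+5 . \tag{10}
$$

This also holds if $F_1$ has no solution.

*The procedure.* Apply Lemma 3 to the pattern system implementing $F_1$. By (4), (9) and (10), we obtain an elementary test and a known number $T$ such that

$$
2\lambda\le T\ \text{ if a tangent solution exists},\qquad 2\lambda\ge T+5\ \text{ otherwise}.
$$

Here $T-qL$ does not depend on $L$. We choose $L$ so large that $(q+1)L\ge T+5$, which covers the case in which $F_1$ has no solution.

An estimate of $\lambda$ within one distinguishes the two alternatives. Run through all pairs $(B,B')$, and halt when the first alternative occurs. This procedure halts exactly when (7) is true. ∎

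**Remark 2.** Theorem 3 does not assert that $\lambda$ is uncomputable. Schanuel's conjecture implies statement 3, and hence the existence of an algorithm. The theorem says that proving any algorithm correct on all elementary tests, even to within one, would settle Tarski's problem.

The criterion sBIC uses learning coefficients at generic points of submodels. The next result shows that the difficulty is not confined to special true values.

**Proposition 3.** Given a design and a set $Z$ of items, it is NP-hard to compute the global 3PL learning coefficient at a generic point of the submodel $\{a_j=0\text{ for }j\in Z\}$.

*Proof.* Take a graph with $N$ vertices, $q$ edges and three terminals. Let $\chi$ be the least number of edges whose removal separates the terminals from one another. Computing $\chi$ is NP-hard (Dahlhaus et al., 1994).

Let the vertices be the respondents. Give $L=N+10$ items to the two ends of each edge, and let $Z$ consist of these items. Give one further item to each pair of terminals. Consider any true parameter in the submodel for which these three items have nonzero discriminations and the terminals have distinct abilities.

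At every point of $\Theta^*$ the terminals have distinct abilities. Hence at least $\chi$ edges have ends of unequal ability. By Lemma 1, each item in $Z$ contributes a factor $O(\varepsilon)$ to (3), and each item on such an edge contributes $O(\varepsilon^2)$. Thus $2\lambda\ge L(q+\chi)$.

Conversely, take an optimal partition into three parts. Give each vertex the true ability of the terminal in its part, and keep the true item parameters. Near this point, restrict the following coordinates to intervals of length $c\varepsilon$:

- the $N$ abilities and the nine parameters of the three further items;
- the $qL$ coordinates $y$ of Lemma 1;
- the $\chi L$ discriminations on the cut edges.

Then $K\le\varepsilon^2$, so $2\lambda\le L(q+\chi)+N+9$. It follows that $\chi=\lfloor2\lambda/L\rfloor-q$. ∎

## 5 Conclusion

On arbitrary designs, the learning coefficient of the joint-parameter 2PL model is given by the dimension of one linear space. With a guessing parameter, every singularity defined by integer polynomials appears, and computability of the learning coefficient is equivalent to the decidability of the real exponential field. Both statements hold already for tests with two kinds of items and seven true ability values.

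Our 3PL constructions rely on incomplete designs and on items whose true discrimination is zero. They do not exclude formulas for complete designs or other restricted families. It remains to determine which designs admit such formulas, and whether the same phenomena occur when the abilities are integrated out.

## Appendix A: Proof of Proposition 1

We use the following consequence of Rolle's theorem. Suppose that $g$ is smooth on $[1,e^3]$ and that $g'$ is a rational function whose numerator has degree at most two. Then

$$
g(1)=g(e)=g(e^2)=g(e^3)\quad\Longrightarrow\quad g'\equiv0 . \tag{11}
$$

In particular, for $\gamma>-1$, each of the following families is linearly independent on the four points $v=e^l$:

$$
\{1,\ \log v,\ v^{-1},\ v\}, \tag{12}
$$

$$
\{1,\ \log v,\ \log(v+\gamma),\ (v+\gamma)^{-1}\}\qquad(\gamma\ne0), \tag{13}
$$

$$
\{1,\ \log(v+\gamma),\ (v+\gamma)^{-1},\ (v+\gamma)^{-2}\}. \tag{14}
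$$

We write

$$
\Lambda_l(\gamma):=\log\frac{e^l+\gamma}{1+\gamma},\qquad \Lambda:=(\Lambda_1,\Lambda_2,\Lambda_3).
$$

**Arithmetic progressions.** Impose $C_+$ and $C_-$ on the same $(x_0,\dots,x_3)$, with unknowns $(s,t,\gamma)$ and $(s',t',\gamma')$. Applying (11) to $t\log(v+\gamma)-t'\log(v^{-1}+\gamma')$ gives

$$
\frac t{v+\gamma}-\frac{t'\gamma'}{1+\gamma'v}+\frac{t'}v\equiv0 .
$$

The pole at $v=0$ must cancel, so $\gamma=0$ and $t'=-t$. It follows that $\gamma'=0$ and $s'=s$. The solutions are therefore exactly the progressions $x_l=s+tl$ with $t\ne0$.

The eight equations form a submersion. The first four determine $x$, and the derivatives of the four differences with respect to $(s',t',\gamma,\gamma')$ are independent by (12).

By the criterion in Section 2.2, this pair implements the midpoint equation $x_0+x_2=2x_1$ on $\{x_0\ne x_1\}$. If $x_2$ is also treated as an additional unknown, it implements the empty system on $\{x_0\ne x_1\}$, with shift $8$.

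**Proof of (R1).** With additional unknowns $\mu,\mu',u,u'$, impose the midpoint equations

$$
0+u=2\mu,\qquad u+x=2\mu',\qquad y+u'=2\mu,\qquad u'+z=2\mu' .
$$

These independent linear equations project onto $z=x+y$, with $\mu$ free. For given $(x,y,z)$, the four inequations exclude only finitely many values of $\mu$. Hence they implement $z=x+y$ on all of $\mathbb R^3$. Clearing denominators and adding repeatedly gives (R1). From now on we may use affine expressions as arguments and impose affine inequations.

**Proof of (R2).** Impose

$$
C_+(0,u_1,u_2,u_3),\qquad C_-(0,u_1-1,u_2-2,u_3-3),\qquad u_2\ne2u_1 .
$$

Applying (11) to $t\log(v+\gamma)-t'\log(v^{-1}+\gamma')-\log v$ gives

$$
\frac t{v+\gamma}-\frac{t'\gamma'}{1+\gamma'v}+\frac{t'-1}v\equiv0 .
$$

The inequation excludes $\gamma=0$. Cancellation of the poles then gives $\gamma\gamma'=1$ and $t=t'=1$. Since $\gamma,\gamma'>-1$, both are positive. The solutions are therefore

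$$
u_l=\Lambda_l(\gamma),\qquad 2e^{-2}<\gamma<e^2/2 .
$$

Each of these satisfies $u_2\ne2u_1$, because $l\mapsto\log(e^l+\gamma)$ is strictly convex.

The eight equations form a submersion. The first four determine $(s,u_1,u_2,u_3)$, and the derivatives of the differences with respect to $(s',t,t',\gamma)$ are independent by (13). Also $d\Lambda_1/d\gamma\ne0$. Eliminating $\gamma$, we have implemented

$$
u_2=\phi(u_1),\qquad \phi(u):=\log\{(e+1)e^u-e\},
$$

for $u_1$ in a bounded open interval.

The value $\gamma=e$ is allowed. It gives $u_2=1$ and $u_1=\bar u:=\log\{2e/(e+1)\}$. Since $\phi'>0$, the equation $\phi(u)=1$ implements the constant $\bar u$. Finally,

$$
\phi(\bar u+x)=1+\psi(x),
$$

which proves (R2).

**Proof of (R3).** With additional unknowns $u,u'$, impose

$$
C_+(0,1,w,u),\qquad C_+(0,x,z,u'),\qquad C_+(0,1+x,w+z,u+u').
$$

Eliminating $s,s',s'',u,u'$ leaves

$$
(1,w)=t\,(\Lambda_1,\Lambda_2)(\gamma),\qquad (x,z)=t'(\Lambda_1,\Lambda_2)(\gamma'), \tag{15}
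$$

$$
H:=t\Lambda(\gamma)+t'\Lambda(\gamma')-t''\Lambda(\gamma'')=0 . \tag{16}
$$

By (11), equation (16) implies

$$
\frac t{v+\gamma}+\frac{t'}{v+\gamma'}-\frac{t''}{v+\gamma''}\equiv0 .
$$

All three residues are nonzero, so $\gamma=\gamma'=\gamma''$ and $t''=t+t'$.

The map $(t,\gamma)\mapsto t(\Lambda_1,\Lambda_2)(\gamma)$ is a local diffeomorphism. Indeed, Rolle's theorem shows that $1$, $\log(v+\gamma)$ and $(v+\gamma)^{-1}$ are independent on $\{1,e,e^2\}$. Hence $\Lambda_2/\Lambda_1$ has nonzero derivative. Its range $W$ is an open interval containing its value $2$ at $\gamma=0$. The solutions thus project onto

$$
\{z=wx,\ \ w\in W,\ \ x\notin\{0,-1\}\},
$$

where the two exclusions express $t'\ne0$ and $t''\ne0$.

It remains to find the local form near a solution. Equations (15) determine $(t,\gamma,t',\gamma')$ analytically from $(w,x,z)$, and then $|\gamma-\gamma'|\asymp|z-wx|$. Put

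$$
\delta=\gamma-\gamma'',\qquad \delta'=\gamma'-\gamma'',\qquad y_1=t+t'-t'',\qquad y_2=t\delta+t'\delta' .
$$

Since $t+t'\ne0$, the functions $y_1,y_2$ can replace $t'',\gamma''$ as coordinates.

By (14), the vector $\Lambda$ and its first two derivatives at $\gamma''$ form a basis of $\mathbb R^3$. By Taylor's formula, the coordinates of $H$ in this basis are

$$
\Bigl(y_1,\ y_2,\ \frac{t\delta^2+t'\delta'^2}{2}\Bigr)+O(|\delta|^3+|\delta'|^3).
$$

Moreover,

$$
t\delta^2+t'\delta'^2=\frac{y_2^2+tt'(\gamma-\gamma')^2}{t+t'},\qquad |\delta|+|\delta'|\asymp|y_2|+|\gamma-\gamma'| .
$$

Therefore

$$
|H|\asymp|y_1|+|y_2|+(z-wx)^2,
$$

which proves (R3). In every step the shift is the number of eliminated equations, so it can be computed. ∎

## Appendix B: Proof of Lemma 2

We replace volume by a definable quantity with the same exponent. For a subset $S$ of a unit cube in $\mathbb R^d$, let $S_u$ be its slice at first coordinate $u$. Define recursively

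$$
\mu(S):=\sup_{J}\ |J|\,\inf_{u\in J}\mu(S_u),
$$

where $J$ ranges over bounded open intervals. For $d=0$, put $\mu(S)=1$ if $S$ is nonempty and $\mu(S)=0$ otherwise.

If $S$ varies in a definable family, then $\mu(S)$ is a definable function of the parameters, and its formula can be computed. Fubini's theorem gives $\mu(S)\le\operatorname{vol}(S)$. We claim that, for every $0<\eta<1$,

$$
\operatorname{vol}(S)\le C\mu(S)^\eta, \tag{17}
$$

where $C$ depends only on $\eta$ and the family.

The structure $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996). The sets $\{u:\mu(S_u)>v\}$ therefore have a uniformly bounded number of components. Each component has length at most $\mu(S)/v$. Hence

$$
\int\mu(S_u)\,du\le\int_0^1\min\{1,C\mu(S)/v\}\,dv\lesssim\mu(S)^\eta .
$$

By induction on $d$ and Jensen's inequality,

$$
\operatorname{vol}(S)\lesssim\int\mu(S_u)^\eta\,du\le\Bigl(\int\mu(S_u)\,du\Bigr)^\eta\lesssim\mu(S)^{\eta^2}.
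$$

Since $\eta$ is arbitrary, this proves (17).

Let $S(x,\delta,\varepsilon)$ be the set of points in the cube of side $\delta$ centered at $x$ at which $|F|\le\varepsilon$. By (3) and (17),

$$
\rho(x)=\lim_{\delta\to0}\ \lim_{\varepsilon\to0}\ \frac{\log\mu\{S(x,\delta,\varepsilon)\}}{\log\varepsilon}.
$$

This is a first-order definition in $\mathbb R_{\exp}$. The range of $\rho$ is thus a definable set of rational numbers, and it is finite by o-minimality. ∎
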